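# The Approximation Threshold of Fair Correlation Clustering in Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair Correlation Clustering asks for a partition of a vertex-colored graph that minimizes disagreements while every cluster reproduces the color ratio of the whole graph. On forests, the problem is NP-hard but has a polynomial-time approximation scheme. We ask how close to 1 a polynomial-time algorithm can bring the approximation ratio, as a function of the number $n$ of vertices.

We determine the answer up to constant factors, assuming only $\mathsf P\ne\mathsf{NP}$. For every fixed number $k\ge2$ of colors, the best ratio is $1+\Theta(n^{-2/(k+2)})$. For two colors in a ratio of $1:c$, it is $1+\Theta(n^{-2/3})$. If the number of colors is unbounded, it is $1+\Theta(1/\log n)$. As a consequence, a $(1+\varepsilon)$-approximation can be computed in time $2^{2^{O(1/\varepsilon)}}+n^{O(1)}$. The doubly exponential dependence is necessary under the Exponential Time Hypothesis.

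## 1 Introduction

When a clustering is used to make decisions about people, no protected group should be over- or underrepresented in a cluster. Chierichetti, Kumar, Lattanzi, and Vassilvitskii [6] model the groups as colors. In the exact form of their requirement, a clustering is *fair* if each color has the same share in every cluster as in the input.

We consider this requirement for Correlation Clustering [3]. The input is a graph whose edges join similar objects. The *cost* of a partition is the number of edges between clusters plus the number of non-adjacent pairs inside clusters. Fair Correlation Clustering is the task of finding a fair partition of minimum cost.

Casel, Friedrich, Schirneck, and Wietheger [5] study the problem on forests, where all difficulty comes from fairness. They prove NP-hardness for two colors on trees of diameter 4, and they give a polynomial-time approximation scheme (PTAS). Their scheme depends on the size $d$ of a smallest fair set. For bounded $d$, a dynamic program finds an optimum. For large $d$, any partition into smallest fair sets is within a factor $1+O(1/d)$ of the optimum.

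Thus the ratio 1 is out of reach, and every constant above 1 is attainable. This leaves open how much accuracy is lost to the hardness of the problem. The relative error might be reducible to about $1/n$, or it might have to decay very slowly. We show that there is a definite rate, and that it is governed by the number of colors.

### 1.1 Related Work

Approximations for Fair Correlation Clustering on general graphs were introduced by Ahmadi, Galhotra, Saha, and Schwartz [1] and by Ahmadian, Epasto, Kumar, and Mahdian [2]. For forests, the PTAS of [5] is the closest earlier result and, to our knowledge, the best previous approximation. Blaha, Ganian, Gillig, Højlev, and Wietheger [4] give exact algorithms, including an XP algorithm for treewidth plus $d$ and an FPT algorithm for treedepth plus $d$.

Feldmann and Foschini [7] partition uncolored trees into parts of nearly equal size by grouping subtrees into size classes and packing them into bins. We adopt this view, although our clusters have to be exactly fair. Rounding a configuration linear program in stages, with ever fewer classes, is an idea of Karmarkar and Karp [12]. Our count of the fractional choices in a basic solution follows Lenstra, Shmoys, and Tardos [13]. Both of our reductions start from a theorem of Petrank [14]. The second combines the real and dummy elements of the 4-Partition reduction of Garey and Johnson [8] with an error-correcting code.

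## 2 Contribution

Let the $k\ge 2$ colors occur in a ratio of $c_1:\dots:c_k$, where the $c_i$ are positive integers with greatest common divisor 1. They may depend on $n$. Table 1 summarizes the results.

| Color ratio | Best polynomial-time approximation ratio |
|---|---|
| $1:c$ | $1+\Theta(n^{-2/3})$ |
| $c_1:c_2$ | $1+\Theta(n^{-1/2})$ |
| $c_1:\dots:c_k$, with $k$ fixed | $1+\Theta(n^{-2/(k+2)})$ |
| any number of colors | $1+\Theta(1/\log n)$ |

**Table 1.** Approximation thresholds on forests, assuming $\mathsf P\neq\mathsf{NP}$.

### 2.1 A Fixed Number of Colors

Only the colors that occur more than once in a smallest fair set affect the exponent.

**Theorem 1.** *Fix integers $k\ge2$ and $1\le\kappa\le k$. Consider Fair Correlation Clustering on forests with $k$ colors such that at most $\kappa$ of the $c_i$ exceed 1. There are constants $\lambda,\delta>0$ for which the following hold.*

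*(a) A $(1+\lambda n^{-2/(\kappa+2)})$-approximation can be computed in deterministic polynomial time.*

*(b) Computing a $(1+\delta n^{-2/(\kappa+2)})$-approximation is NP-hard, even on trees of diameter at most 8.*

The algorithm rounds a linear program that simultaneously cuts the forest into pieces and packs them into clusters. It groups the pieces by the *square roots* of their color counts. With $O(\ell^\kappa)$ groups, rounding loses $O(d\ell^\kappa)$ edges and grouping loses $O(dn/\ell^2)$. The two terms balance at $\ell=n^{1/(\kappa+2)}$.

The hard instances sit at this balance point. They have $\Theta(d^\kappa)$ kinds of pieces of size $\Theta(d)$, and a single high-degree vertex decides the kind of $\Theta(d)$ pieces at once.

### 2.2 Many Colors

**Theorem 2.** *There are constants $\lambda,\delta>0$ for which the following hold for Fair Correlation Clustering on forests with any number of colors.*

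*(a) A $(1+\lambda/\log n)$-approximation can be computed in deterministic polynomial time.*

*(b) Computing a $(1+\delta/\log n)$-approximation is NP-hard, even on trees of diameter at most 4 with color ratio $1:\dots:1$.*

This also settles the running time of approximation schemes under the Exponential Time Hypothesis (ETH) [11].

**Corollary 3.** *On forests, a $(1+\varepsilon)$-approximation can be computed in time $2^{2^{O(1/\varepsilon)}}+n^{O(1)}$. Under ETH, it cannot be computed in time $n^{2^{o(1/\varepsilon)}}$.*

The arXiv version of [5] states a running time of $O(n^{\mathrm{poly}(1/\varepsilon)})$ for its PTAS. The exponent of the underlying dynamic program contains $\prod_i(c_i+1)$. This is polynomial in $d$ for fixed $k$, but can be $2^d$ in general. By Corollary 3, under ETH such a bound, with a constant independent of $\varepsilon$, cannot hold for an unbounded number of colors.

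### 2.3 Summary and Outlook

For any fixed number of colors, the relative error on forests can be made polynomially small, and the exponent deteriorates with each additional color. Our reductions use vertices of high degree, so the thresholds may differ on forests of bounded degree. It would also be interesting to determine them for graphs of bounded treewidth and for planar graphs.

## 3 Preliminaries

### 3.1 Notation

The input is a forest $F$ with $n$ vertices and $m$ edges. Logarithms are to base 2, and vectors are compared coordinatewise. The *type* of a vertex set is the vector in $\mathbb N^k$ counting its vertices of each color. We write

$$\mathbf c=(c_1,\dots,c_k),\qquad d=\sum_i c_i,\qquad p=n/d,\qquad T=\prod_i(c_i+1)\le 2^d .$$

A *fairlet partition* consists of $p$ clusters of type $\mathbf c$. We denote its number of cut edges by $\chi$, and the minimum over all fairlet partitions by $\chi^*$.

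Let $\mathcal T$ be the set of the $T-1$ nonzero types $\tau\le\mathbf c$. A *piece* is a vertex set that induces a subtree and has its type in $\mathcal T$.

### 3.2 Known Results

**Lemma 4** ([5, Sections 4 and 6.1]). *In a forest with $k\ge2$ colors, some minimum-cost fair clustering is a fairlet partition. A fairlet partition costs $\frac{(d-1)n}{2}-m+2\chi$. If $d=2$, an optimum can be found in linear time.*

We may therefore assume $d\ge3$.

An instance of 3-Dimensional Matching consists of disjoint sets $X_0,X_1,X_2$ of $q$ elements each and a set of triples $\mathcal S\subseteq X_0\times X_1\times X_2$. A *matching* is a set of pairwise disjoint triples. Let $\deg(e)$ be the number of triples containing the element $e$.

**Theorem 5** (Petrank [14]). *There are constants $B$ and $\gamma>0$ such that, among instances with all degrees at most $B$, it is NP-hard to distinguish yes-instances, which have a matching of size $q$, from no-instances, in which every matching has size at most $(1-\gamma)q$.*

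We call this problem Gap-3DM. We may assume that $q$ is large and that every element lies in a triple. Then $q\le|\mathcal S|\le Bq$.

## 4 Structural Insights

We first translate an additive error in the number of cut edges into an approximation ratio.

**Lemma 6.** *A fairlet partition with $\chi\le\chi^*+E$ is a $(1+\frac{18E}{dn})$-approximation. In particular, every fairlet partition is a $(1+18/d)$-approximation.*

*Proof.* Each cluster of an optimal fairlet partition contains at most $d-1$ edges. As $d\ge3$, the optimum cost is at least $p\,(d-1)(d-2)/2\ge dn/9$. By Lemma 4, the given partition costs at most $2E$ more. For the second claim, take $E=n$. ∎

A partition of $\mathcal T$ into *classes* has *distortion* $\eta$ if any two types $\tau,\sigma$ of the same class satisfy

$$|\tau_i-\sigma_i|\le\eta\max(\tau_i,\sigma_i)\qquad\text{for every color } i.$$

Types of the same class can be exchanged at a small cost.

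**Lemma 7.** *Let $P$ be a piece of type $\tau$, and let $\sigma$ be in the class of $\tau$ in a partition of distortion $\eta$. In polynomial time, we can find a subset of $P$ of type at most $\sigma$ that retains all but at most $2\eta|P|$ edges of $F[P]$.*

*Proof.* For each color $i$ with $\tau_i>\sigma_i$, remove the $\tau_i-\sigma_i$ vertices of that color with the lowest degree in $F[P]$. They are at most an $\eta$-fraction of the vertices of color $i$ in $P$, so they carry at most an $\eta$-fraction of the degree sum of that color. The degree sum of $F[P]$ is less than $2|P|$. ∎

The next lemma provides few classes with small distortion. Its bound has no logarithmic factor, which we need in order to match the hardness result.

**Lemma 8.** *Suppose that at most $\kappa$ of the $c_i$ exceed 1. For every positive integer $\ell$, there is a partition $\mathcal Q(\ell)$ of $\mathcal T$ with at most $2^{k-\kappa}\ell^\kappa$ classes and distortion $4d/\ell^2$. Moreover, $\mathcal Q(2\ell)$ refines $\mathcal Q(\ell)$.*

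*Proof.* Let $\varphi_\ell(x)=\lfloor\ell\sqrt{x/d}\rfloor$. Two types are in the same class if their values under $\varphi_\ell$ agree in every coordinate. Since $c_i<d$, a coordinate yields at most $\ell$ values, and it yields at most two if $c_i=1$. Refinement follows from $\varphi_\ell(x)=\lfloor\varphi_{2\ell}(x)/2\rfloor$.

Let $x>y\ge0$ be integers with $\varphi_\ell(x)=\varphi_\ell(y)$. Then $\sqrt x-\sqrt y<\sqrt d/\ell$. Because $x-y\ge1$,

$$x-y\le(x-y)^2=(\sqrt x-\sqrt y)^2(\sqrt x+\sqrt y)^2\le\frac{4d}{\ell^2}\,x.\qquad∎$$

We also use the standard separator property of forests.

**Lemma 9.** *Given a forest with at most $\mu$ vertices and a real $s>0$, we can delete at most $\mu/s$ vertices so that every remaining component has at most $s$ vertices.*

*Proof.* Root the trees. While possible, take a deepest vertex whose subtree has more than $s$ vertices, delete it, and set the rest of its subtree aside. The components set aside have at most $s$ vertices each, and every step uses up more than $s$ vertices. ∎

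## 5 Hardness Results

Both reductions produce a forest with a gap in $\chi^*$. The following lemma turns it into a tree with a gap in the cost.

**Lemma 10.** *Let $F$ be a colored forest that satisfies either $\chi^*\le W$ or $\chi^*\ge W+\Gamma$, for given numbers $W\le m$ and $\Gamma\ge2d$. Choose a vertex in each component and join one chosen vertex to all other chosen vertices. On the resulting tree, any approximation with ratio less than $1+\Gamma/(dn)$ distinguishes the two cases.*

*Proof.* Let $s$ be the number of new edges. They share an endpoint, so every fairlet partition cuts between $s-d$ and $s$ of them. Put

$$\theta=\tfrac{(d-1)n}{2}-(n-1)+2(W+s).$$

As $W+s\le n-1$, we have $\theta\le dn$. By Lemma 4, the optimum cost on the tree is at most $\theta$ in the first case, so the approximation costs less than $\theta+\Gamma$. In the second case, the optimum cost is at least $\theta+2(\Gamma-d)\ge\theta+\Gamma$. ∎

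### 5.1 A Fixed Number of Colors

We use Gap-3DM as a covering problem.

**Lemma 11.** *In a no-instance, covering all elements takes at least $(1+\gamma/2)q$ triples.*

*Proof.* Take a cover with $q+s$ triples. Counting all occurrences of an element after its first, there are $3s$ surplus occurrences. While some element is covered more than once, delete a triple containing it. Each deletion removes a surplus occurrence, so we end with a matching of size at least $q-2s$. Hence $s\ge\gamma q/2$. ∎

**Construction.** We first use only $\kappa$ colors and call the first one *red*. Let

$$L=\lceil(3q)^{1/\kappa}\rceil,\qquad \mathbf u=(1,0,\dots,0),\qquad \mathbf c=(30L+1,L,\dots,L).$$

Give the $3q$ elements $e$ distinct vectors $\mathbf z_e$ whose first coordinate is in $\{4L,4L+2,\dots,6L-2\}$ and whose other coordinates are in $\{0,\dots,L-1\}$. The forest consists of the following parts. All stars have red centers.

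- For every triple $S$, there is a *hub*, which is a star of type $10L\mathbf u$.
- For every triple $S$ and element $e\in S$, there are $L$ *items*, which are stars of type $\mathbf z_e$. Each item has its own *connector*, an additional red vertex adjacent to the item's center and to the center of the hub of $S$.
- A *frame with hole* $\mathbf h$ is a separate star of type $\mathbf c-\mathbf h$. There are $q$ *wide* frames with hole $13L\mathbf u$ and $|\mathcal S|-q$ *narrow* frames with hole $10L\mathbf u$. For every element $e$, there are also $L$ frames with hole $\mathbf z_e$ and $(\deg(e)-1)L$ frames with hole $\mathbf z_e+\mathbf u$.

There are $W=3L|\mathcal S|$ connectors and $p=(3L+1)|\mathcal S|$ frames. The holes sum to

$$10L|\mathcal S|\,\mathbf u+L\sum_e\deg(e)\,\mathbf z_e+W\mathbf u,$$

which is the total type of the hubs, items, and connectors. Thus the forest has type $p\,\mathbf c$.

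**Lemma 12.** *For a yes-instance, some partition into clusters of type $\mathbf c$ cuts at most $W$ edges. For a no-instance with $q$ large enough, every such partition cuts at least $W+\gamma qL/60$ edges.*

*Proof.* Suppose there is a matching of size $q$. For triples in the matching, keep the connectors with the hub. For all other triples, keep each connector with its item. This cuts $W$ edges. The types of the resulting parts are exactly the holes, with multiplicities, so each part completes one frame to a cluster.

Now consider a no-instance and any partition into $p$ clusters of type $\mathbf c$. Let $a$ be the number of cut edges within stars. Let $b$ be the number of connectors with both edges cut, and $g$ the number with neither edge cut. Then

$$\chi=W+a+b-g .$$

*Step 1: bounding $g$.* At most $a/2$ items have two or more cut star edges. Consider any other item whose connector is counted by $g$. It has at least $4L-1\ge3L$ red vertices in the cluster of its hub's center. A cluster has at most $31L$ red vertices, so there are at most 10 such items per hub. Hence $g\le a/2+10|\mathcal S|$ and

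$$\chi\ge W+\frac{a+b}{2}-10Bq. \tag{1}$$

*Step 2: selecting few triples.* For a cluster $Z$, let $f(Z)$ and $h(Z)$ count the frames and hubs centered in $Z$. Let $a(Z)$ count the cut star edges of all stars centered in $Z$, so that $\sum_Z a(Z)=a$. Exactly $a(Z)$ vertices of these stars lie outside $Z$. Therefore

$$\#\{\text{red vertices of stars centered in }Z\}+\#\{\text{connectors in }Z\}\le30L+1+a(Z). \tag{2}$$

A frame has at least $17L+1$ red vertices. If $f(Z)\ge2$, then (2) gives $a(Z)\ge(17f(Z)-30)L\ge(f(Z)-1)L$. It follows that

$$D:=\sum_Z\max(f(Z)-1,0)\le a/L.$$

There are as many frames as clusters, so exactly $D$ clusters have $f(Z)=0$.

Call $Z$ *bad* if $f(Z)=0$ or $a(Z)\ge L$, and *good* otherwise. There are at most $2a/L$ bad clusters. By (2), every cluster has $h(Z)\le4+a(Z)/L$. So at most $9a/L$ hubs are centered in bad clusters.

A good cluster $Z$ has $f(Z)=1$. If it contains a hub center, then (2) shows that its frame is wide or narrow and that $h(Z)=1$. If the frame is narrow, (2) also shows that $Z$ contains at most $a(Z)$ connectors.

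Let $\mathcal A$ be the set of triples whose hub is centered in a bad cluster or in a good cluster with a wide frame. We have shown that $|\mathcal A|\le q+9a/L$, and that

$$\text{at most } a \text{ connectors of triples outside } \mathcal A \text{ share a cluster with their hub's center.} \tag{3}$$

*Step 3: the selected triples cover most elements.* Call a cluster *dirty* if it contains an endpoint of a cut star edge, a connector with both edges cut, or the center of the item of such a connector. There are at most $2a+2b$ dirty clusters. At most $2a+2b+D\le3a+2b$ frames are centered in them.

Let $e$ be an element not covered by $\mathcal A$. Consider a frame with hole $\mathbf z_e$ that is centered in a cluster $Z$ that is not dirty. Then $Z$ consists of whole stars and connectors. Its part $Z'$ outside the frame has type $\mathbf z_e$, and hence between $4L$ and $6L-2$ red vertices. So $Z'$ contains no frame, no hub, and at most one item.

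A connector in $Z'$ has an uncut edge, which must lead to its item. Thus $Z'$ is a single item, possibly with its connector. All the vectors $\mathbf z_{e'}$ have an even first coordinate, so the connector is not in $Z'$. The item therefore has type $\mathbf z_e$ and belongs to a triple containing $e$, which is not in $\mathcal A$. Since $Z$ is not dirty, the item's connector shares a cluster with its hub's center.

Different frames yield different connectors in this way. If $\mathcal A$ misses $s$ elements, then (3) gives $sL\le(3a+2b)+a$. Adding one triple per missed element, we obtain a cover of size at most $q+13(a+b)/L$. Lemma 11 implies $a+b\ge\gamma qL/26$. By (1),

$$\chi-W\ge\gamma qL/52-10Bq\ge\gamma qL/60$$

once $q$, and with it $L$, is large enough. ∎

*Proof of Theorem 1(b).* Add $p$ isolated vertices for each of the remaining $k-\kappa$ colors, and extend $\mathbf c$ by ones. The bounds of Lemma 12 are unaffected. The entries of $\mathbf c$ have greatest common divisor 1: either some entry is 1, or $\kappa=k\ge2$ and both $30L+1$ and $L$ occur. Thus the partitions into clusters of type $\mathbf c$ are precisely the fairlet partitions.

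The construction takes polynomial time. We have $d=\Theta(L)$, $q=\Theta(L^\kappa)$, and $n=pd=\Theta(L^{\kappa+2})$. The gap $\Gamma=\gamma qL/60$ is at least $2d$ for large $q$, and

$$\frac{\Gamma}{dn}=\Theta(L^{-2})=\Theta\big(n^{-2/(\kappa+2)}\big).$$

Apply Lemma 10, choosing the hub centers, the frame centers, and the isolated vertices. Every vertex is within distance 3 of the chosen vertex of its component, so the tree has diameter at most 8. ∎

### 5.2 Many Colors

With logarithmically many colors, we can make the gap in $\chi^*$ linear in $n$.

*Proof of Theorem 2(b).* Take an instance of Gap-3DM and let $L=6\lceil\log(3q)\rceil$. Give the elements words $\omega_e\in\{0,1\}^L$ with pairwise Hamming distance at least $L/4$. A Hamming ball of radius $L/4$ has at most $2^{0.82L}$ words, so Gilbert's greedy construction [9] finds such words in time $2^{O(L)}=q^{O(1)}$.

Indices $i$ are taken modulo 3. There are $10L$ colors: the $6L$ tuples $(i,j,\beta)$ with $1\le j\le L$ and $\beta\in\{0,1\}$, and four further blocks $M_0,M_1,M_2,N$ of $L$ colors each. For $e\in X_i$, let

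$$A_e=\{(i,j,\omega_e(j)):1\le j\le L\},\qquad \bar A_e=\{(i,j,1-\omega_e(j)):1\le j\le L\}.$$

We build the following disjoint stars, each having one vertex of every listed color.

- Every triple $(e_0,e_1,e_2)$ has a *triple star* with colors $N\cup\bar A_{e_0}\cup\bar A_{e_1}\cup\bar A_{e_2}$.
- Every element $e\in X_i$ has one *real star* with colors $A_e\cup M_i$ and $\deg(e)-1$ *dummy stars* with colors $A_e\cup M_{i+1}$.

Every color occurs exactly $|\mathcal S|$ times. So the ratio is $1:\dots:1$, and we have $d=10L$ and $p=|\mathcal S|$.

In a yes-instance, group the star of each matching triple with the real stars of its elements. Group every other triple star with dummy stars of its elements. Each group contains every color once, so $\chi^*=0$.

Consider a fairlet partition for a no-instance. Call a cluster *good* if fewer than $L/4$ cut edges have an endpoint in it. A good cluster $Z$ has two properties.

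1. Fewer than $L/4$ of its vertices belong to stars centered elsewhere.
2. Two stars centered in $Z$ share fewer than $L/4$ colors, since each shared color forces a leaf of one of them out of $Z$.

As $Z$ contains all colors of $N$, some triple star is centered in $Z$ by the first property. It is unique by the second. Let its triple be $(e_0,e_1,e_2)$.

This star has no color of $A_{e_i}$. By the first property, a star of some element $e\in X_i$ is therefore centered in $Z$. The number of colors it shares with the triple star is the Hamming distance of $\omega_e$ and $\omega_{e_i}$. The second property gives $e=e_i$.

Choose one such star for each $i$. The three are all real or all dummy. Otherwise, for some $i$, the star for $i$ is a dummy and the star for $i+1$ is real, and they share all of $M_{i+1}$.

The good clusters with real stars define a matching, so there are at most $(1-\gamma)q$ of them. There are at most $|\mathcal S|-q$ good clusters with dummy stars, since this is the number of dummy stars for $X_0$. Hence at least $\gamma q$ clusters are not good, and $\chi\ge\Gamma:=\gamma qL/8$.

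Since $n=10L|\mathcal S|\le10BqL$, we have $\Gamma=\Omega(n)$ and $\Gamma/(dn)=\Omega(1/\log n)$. Lemma 10, with $W=0$ and the star centers as chosen vertices, gives the claimed hardness on trees of diameter at most 4. ∎

## 6 Algorithms

### 6.1 The Linear Program

A *packing* $\pi$ is a set of pairwise disjoint pieces. Its *weight* $w(\pi)=\sum_{P\in\pi}(|P|-1)$ is the number of edges inside its pieces. Let $\pi_\tau$ count its pieces of type $\tau$. A *configuration* is a vector $C\in\mathbb N^{\mathcal T}$ with $\sum_\tau C_\tau\,\tau\le\mathbf c$. Consider the linear program

$$
\begin{aligned}
\text{maximize}\quad&\sum_\pi w(\pi)\,x_\pi\\
\text{subject to}\quad&\sum_\pi x_\pi\le1,\qquad\sum_C y_C\le p,\qquad x,y\ge0,\\
&\sum_\pi\pi_\tau\,x_\pi\le\sum_C C_\tau\,y_C\qquad\text{for all }\tau\in\mathcal T .
\end{aligned}
$$

**Lemma 13.** *The optimum value is at least $m-\chi^*$. An optimal solution, given by its nonzero entries, can be computed in time polynomial in $n$ and $T$.*

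*Proof.* Split the clusters of an optimal fairlet partition into their connected components. This gives a packing of weight $m-\chi^*$ and $p$ configurations that accommodate its pieces.

The dual program has $T+1$ nonnegative variables $\alpha$, $\xi$, and $\beta_\tau$. It minimizes $\alpha+p\xi$ subject to

$$\alpha\ge w(\pi)-\sum_\tau\beta_\tau\pi_\tau\quad\text{for all }\pi,\qquad\qquad \xi\ge\sum_\tau\beta_\tau C_\tau\quad\text{for all }C.$$

We separate the first family by dynamic programming on the rooted trees of $F$. For each vertex $v$ and type $\tau\le\mathbf c$, store the best value of a packing of the subtree of $v$ in which the piece containing $v$ has type $\tau$ and has not yet been charged its $\beta$-value. Here $\tau=0$ means that $v$ is uncovered. Children are added one at a time. The child's piece, if there is one, is either closed and charged, or merged with the piece of $v$, gaining one edge. This takes $O(nT^2)$ table updates.

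Separating the second family is an unbounded knapsack problem. A table indexed by the types $\tau\le\mathbf c$ solves it with $O(T^2)$ updates.

Given a polynomial-time separation oracle for a linear program with constraints of polynomial encoding length, the ellipsoid method finds optimal solutions to the program and to its dual in polynomial time [10, Chapter 6]. This proves the lemma. ∎

### 6.2 Rounding

**Theorem 14.** *Let $R\ge2$ be an integer and $r=\lfloor\log_R n\rfloor+1$. Let $\mathcal Q_0,\dots,\mathcal Q_{r-1}$ be given partitions of $\mathcal T$, each refining the next, where $\mathcal Q_j$ has at most $K_j$ classes and distortion $\eta_j$. In time polynomial in $n$ and $T$, we can compute a fairlet partition with*

$$\chi\le\chi^*+d(K_0+1)+\sum_{j=0}^{r-1}\Big(dRK_j+\frac{2\eta_j n}{R^j}\Big).$$

*Proof.* Take an optimal solution $(x,y)$ from Lemma 13. Giving any unused mass to the empty packing makes $x$ a probability distribution.

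**Opening bins.** Consider the at most $K_0+1$ linear equations that fix the values of $\sum_Cy_C$ and of $\sum_C\sum_{\tau\in Q}C_\tau y_C$ for all $Q\in\mathcal Q_0$. Let $y'$ be a basic nonnegative solution within the support of $y$. It has at most $K_0+1$ nonzero entries.

For each $C$, open $\lceil y'_C\rceil$ *bins*, each with $C_\tau$ *slots* of type $\tau$ for every $\tau\in\mathcal T$. There are at most $p+K_0+1$ bins. A slot can receive one vertex set whose type is at most that of the slot.

**Invariant.** We maintain disjoint *active* subtrees of $F$, which contain no vertex already placed in a slot. Each carries a probability distribution over its own packings. Before round $j$, the following hold.

1. The active trees have at most $n/R^j$ vertices in total.
2. For each $Q\in\mathcal Q_j$, the expected number of pieces with type in $Q$, summed over the active trees, is at most the number of free slots with type in $Q$.

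Let $\Phi$ be the number of edges inside the placed sets plus the total expected weight on the active trees. Initially, the components of $F$ are active and carry the restrictions of $x$. The invariant then holds for $j=0$, and $\Phi\ge m-\chi^*$. Round $j$ has three steps.

**Splitting the trees.** By Lemma 9, we can delete at most $RK_j$ active vertices so that each remaining component has at most $n/(R^{j+1}K_j)$ vertices. Remove the pieces containing a deleted vertex from all packings. A vertex lies in at most one piece of a packing, and a piece has fewer than $d$ edges. So $\Phi$ drops by at most $dRK_j$.

The remaining components become the active trees. Each surviving piece lies within one of them, and we give each component the restriction of its former tree's distribution. No expected piece count has increased, so the second condition still holds.

**Fixing most trees.** Treat the probabilities of the packings in the current supports as nonnegative variables. Maximize the total expected weight subject to two kinds of constraints: the probabilities of each active tree sum to 1, and the at most $K_j$ inequalities of the second condition hold. The current distributions are feasible. Replace them by a basic optimal solution, which does not decrease $\Phi$.

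If there are $t$ active trees, at most $t+K_j$ variables are positive. Every tree has at least one positive variable. Hence all but at most $K_j$ trees now have a single packing, taken with probability 1. Call these trees *fixed*.

**Filling slots.** Assign the pieces of the fixed trees to distinct free slots of their respective classes. There are enough slots by the second condition. Trim each piece with Lemma 7 and place it in its slot. The pieces have at most $n/R^j$ vertices in total, so $\Phi$ drops by at most $2\eta_jn/R^j$.

The fixed trees now become inactive. At most $K_j$ active trees remain, and they have at most $n/R^{j+1}$ vertices in total. In each class, the expected number of pieces and the number of free slots have dropped by the same amount. So the second condition still holds for $\mathcal Q_j$, and therefore for every coarser partition. This restores the invariant.

**Assembling the clusters.** As $n/R^r<1$, no active vertex is left after $r$ rounds. Now $\Phi$ counts only edges inside placed sets. The contents of each bin have type at most $\mathbf c$.

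If there are more than $p$ bins, discard the excess ones, losing at most $d(K_0+1)$ edges. If there are fewer, add empty bins. Since $F$ has type $p\,\mathbf c$, the vertices outside the bins complete the $p$ bins to clusters of type exactly $\mathbf c$. Summing the losses gives the stated bound on $\chi$.

The support of a distribution never grows, so all linear programs have polynomial size. They have small integer coefficients in every round, so the encoding lengths of the probabilities stay polynomial. There are $O(\log n)$ rounds. ∎

### 6.3 Choosing the Classes

*Proof of Theorem 1(a).* Here $T\le2^kn^\kappa$, which is polynomial for fixed $k$. Apply Theorem 14 with

$$R=2^{\kappa+2},\qquad \ell_j=2^{r-j},\qquad \mathcal Q_j=\mathcal Q(\ell_j).$$

By Lemma 8, we may take $K_j=2^{k-\kappa}\ell_j^\kappa$ and $\eta_j=4d/\ell_j^2$. Since $n/R^j<R^{r-j}=\ell_j^{\kappa+2}$, round $j$ contributes

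$$dRK_j+\frac{2\eta_jn}{R^j}\le(2^{k+2}+8)\,d\,\ell_j^\kappa .$$

These terms decrease geometrically, and $\ell_0\le2n^{1/(\kappa+2)}$. Hence

$$\chi\le\chi^*+O\big(d\,n^{\kappa/(\kappa+2)}\big).$$

By Lemma 6, the approximation ratio is $1+O(n^{-2/(\kappa+2)})$. ∎

*Proof of Theorem 2(a).* If $d>\frac12\log n$, return any fairlet partition. By Lemma 6, its ratio is at most $1+36/\log n$.

Otherwise, $T\le2^d\le\sqrt n$. Apply Theorem 14 with $R=2$ and with every type in its own class, so that $K_j=T$ and $\eta_j=0$. In polynomial time, we obtain $\chi\le\chi^*+O(dT\log n)$. By Lemma 6, the ratio is $1+O(\log n/\sqrt n)$, which is within the claimed bound. ∎

## 7 Approximation Schemes

*Proof of Corollary 3.* Let $\lambda$ and $\delta$ be the constants of Theorem 2. If $n\ge2^{\lambda/\varepsilon}$, the polynomial-time algorithm of Theorem 2(a) is already a $(1+\varepsilon)$-approximation. Otherwise, we try all partitions in time $n^{O(n)}=2^{2^{O(1/\varepsilon)}}$.

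Conversely, suppose there is a scheme running in time $n^{2^{o(1/\varepsilon)}}$. For $\varepsilon=\delta/\log n$, it takes time $2^{n^{o(1)}}$. By Theorem 2(b), it then solves a problem to which 3-SAT reduces in polynomial time. Formulas of length $N$ could thus be decided in time $2^{N^{o(1)}}$, contradicting ETH. ∎

For a fixed number of colors, the same case distinction with Theorem 1(a) gives a running time of $2^{\mathrm{poly}(1/\varepsilon)}+n^{O(1)}$.

## References

[1] S. Ahmadi, S. Galhotra, B. Saha, and R. Schwartz. Fair correlation clustering. arXiv preprint, 2020.

[2] S. Ahmadian, A. Epasto, R. Kumar, and M. Mahdian. Fair correlation clustering. In *AISTATS*, 2020.

[3] N. Bansal, A. Blum, and S. Chawla. Correlation clustering. *Machine Learning* 56:89–113, 2004.

[4] J. Blaha, R. Ganian, K. Gillig, J. S. Højlev, and S. Wietheger. Fair correlation clustering meets graph parameters. arXiv:2602.15683, 2026.

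[5] K. Casel, T. Friedrich, M. Schirneck, and S. Wietheger. Fair correlation clustering in forests. In *FORC*, 2023. arXiv:2302.11295.

[6] F. Chierichetti, R. Kumar, S. Lattanzi, and S. Vassilvitskii. Fair clustering through fairlets. In *NeurIPS*, 2017.

[7] A. E. Feldmann and L. Foschini. Balanced partitions of trees and applications. *Algorithmica* 71:354–376, 2015.

[8] M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

[9] E. N. Gilbert. A comparison of signalling alphabets. *Bell System Technical Journal* 31:504–522, 1952.

[10] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[11] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences* 62:367–375, 2001.

[12] N. Karmarkar and R. M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. In *FOCS*, 1982.

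[13] J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming* 46:259–271, 1990.

[14] E. Petrank. The hardness of approximation: Gap location. *Computational Complexity* 4:133–157, 1994.
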